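# Horizon-Free Differentially Private Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax error of differentially private policy evaluation in long acyclic Markov reward processes, with a whole trajectory as the unit of privacy. Given $m$ trajectories, and states that are visited with probability at least $p$, the optimal uniform error is $1/\sqrt{mp}+1/(\varepsilon mp)+1/(\varepsilon^2m^2p^3)$. The horizon and the number of states enter only through logarithms. This dependence is exponentially better than what is possible without the Markov property.

## 1 Introduction

Policy evaluation asks for the expected outcome of a fixed policy from every state. In medical applications the data consist of one trajectory per patient, and one would like to share the estimated values without exposing any patient. Balle, Gomrokchi and Precup (2016) formulated this task under differential privacy (DP) and identified its distinctive difficulty: one trajectory contributes a regression target to every state it visits.

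Their algorithms perturb Monte Carlo estimates. With $N$ states of visit probability $p$, the tabular version of their algorithm DP-LSW adds noise of order at least $\sqrt N/(\varepsilon mp)$ to each value. With horizon $H$, adding Gaussian noise to visit counts and summed returns gives $\sqrt H/(\varepsilon mp)$. The same factor $\sqrt H$ appears in the noisy counts of Qiao and Wang (2023). To our knowledge, all available guarantees for time-inhomogeneous processes grow polynomially with the horizon. Without privacy, averaging the returns gives error $\tilde O(1/\sqrt{mp})$ at any horizon.

We show that privacy does not require a polynomial dependence on the horizon, and we determine the cost that remains. A polynomial-time $(\varepsilon,\delta)$-DP algorithm estimates all $N$ values simultaneously with error
$$
\mathcal R=\frac1{\sqrt{mp}}+\frac1{\varepsilon mp}+\frac1{\varepsilon^2m^2p^3}\tag{1}
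$$
times a power of $\log(mN/\delta)$. When $N$ and $1/\delta$ are at least a fixed power of $m$, all three terms are necessary.

The first two terms are the cost of estimating a single value. The third is therefore the entire additional cost of releasing the whole value function. For example, take $S$ equally likely states per time step and a long horizon. Up to logarithms, constant accuracy takes $S$ trajectories without privacy and $S\sqrt H/\varepsilon$ with noisy counts, while the optimal private sample size is $S^{3/2}/\varepsilon$.

The gain comes from bootstrapping. A private estimator of mean returns that works for arbitrary trajectory distributions, as Monte Carlo does, needs $\Omega(\sqrt H)$ trajectories even with two states per step.

Section 2 fixes the model and Section 3 gives the algorithm. Sections 4 and 5 analyze its privacy and utility, and Section 6 presents the lower bounds. Section 7 discusses related work and open questions. The longer proofs are in the appendices.

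## 2 Background

### 2.1 Differential Privacy

Two datasets of $m$ trajectories are neighbours if they differ in one trajectory. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[A(X)\in E]\le e^\varepsilon\,\mathbb P[A(X')\in E]+\delta$ for all neighbours $X,X'$ and all events $E$ (see Dwork and Roth, 2014). We take $\varepsilon,\delta\in(0,1]$. The guarantee must hold for all datasets, however they were generated.

Adding Laplace noise of scale $\sigma$ to two numbers at distance $\Delta$ gives densities within a factor $e^{\Delta/\sigma}$ of each other. One lower bound concerns the stronger notion of zero-concentrated DP (zCDP). For it we need only that the outputs of a $\rho$-zCDP algorithm on any two datasets of size $m$ have Kullback–Leibler divergence at most $\rho m^2$ (Bun and Steinke, 2016).

### 2.2 Policy Evaluation

The states are $1,\dots,N$, together with an initial state $0$ and a terminal state $N+1$. A *trajectory* is an increasing sequence of states from $0$ to $N+1$. Its transitions carry nonnegative rewards with sum at most $1$. In an *acyclic Markov reward process*, the next state and reward are drawn from a law that depends only on the current state.

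Let $V(s)$ be the expected reward collected after $s$. Let $p_s$ be the probability of visiting $s$. For $u<s$, let $P_u(s)$ be the probability of visiting $s$ given a visit to $u$. The class $\mathcal M(N,p)$ consists of the processes in which every $p_s$ is either $0$ or at least $p$. The algorithm knows $N$, $p$ and the order of the states, and receives $m$ independent trajectories. Its error is
$$\|\hat V-V\|=\max\{|\hat V(s)-V(s)|:1\le s\le N,\ p_s>0\}.$$

Any Markov policy in a finite-horizon MDP yields an acyclic process once the time step is included in the state. The dynamics at different steps may be unrelated. Self-loops can be collapsed.

Coverage is needed only on a public list of states whose values are wanted, because deleting the other states and merging the rewards preserves the Markov property. Discounting can be handled by stopping with probability $1-\gamma$ at each step and keeping only the reward of that step. In that case $p$ refers to the stopped process.

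## 3 A Private Voting Algorithm

The algorithm runs a binary search for all the values at once. Each round sweeps backwards through the states and compares $V(s)$ with a public threshold $\tau(s)$.

During a sweep, each trajectory carries the answers it has met further along its path. If the trajectories through $s$ nearly agree on an acceptable answer, that answer is copied, which costs essentially no privacy. Otherwise $s$ becomes an *anchor*: its value is estimated, all its trajectories receive a common answer, and they are charged for this. Close comparisons are settled by an unbiased random vote. This keeps the number of anchors small.

Throughout, $L=\lceil c_0\ln(2mN/\delta)\rceil$ for a sufficiently large absolute constant $c_0$. An event is *negligible* if its probability is at most $(2mN)^{O(1)}e^{-\Omega(L)}$. Implicit constants never depend on $c_0$. Put
$$m_0=\lfloor m/L\rfloor,\qquad n=\lfloor m_0p/2\rfloor,\qquad D=\lceil\log_2N\rceil,\qquad \sigma=L^{-3}.$$
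A tolerance $\alpha\le1/4$ is *admissible* if
$$n\alpha^2\ge L^4\qquad\text{and}\qquad\varepsilon n\alpha\ge L^8\sqrt{1+\alpha/p}.\tag{2}$$
In particular, this implies $1/p\le m$ and $1/\alpha\le m$.

### 3.1 Algorithm Sweep

A sweep receives $m_0$ trajectories $x_i$, an admissible $\alpha$, and thresholds $\tau(s)\in\alpha\mathbb Z\cap[-2,2]$. It returns one bit $B(s)$ per state. Each anchor $a$ also receives a *level* in $\{0,\dots,D\}$ and an estimate $z(a)\in[0,1]$. A trajectory $x_i$ through $s$ supplies two kinds of input.

*Targets.* For $0\le\ell\le D+1$, let $a$ be the first anchor after $s$ on $x_i$ with level at least $\ell$. If there is none, take $a=N+1$ and $z(a)=0$. The multi-step temporal-difference target is
$$y_i^\ell(s)=(\text{reward of }x_i\text{ between }s\text{ and }a)+z(a).$$

*Bits.* An anchor $a$ *forces* a threshold $t\in\alpha\mathbb Z$ to $1$ if $z(a)\ge t+\alpha/4$, and to $0$ if $z(a)\le t-\alpha/4$. If $a$ does not force its own threshold $\tau(a)$, it holds a *vote* on it, with result $B(a)$. Let $b_i(s)$ be the bit given to $\tau(s)$ by the first anchor after $s$ on $x_i$ that forces it or votes on it. If there is no such anchor, $b_i(s)=0$.

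Every trajectory starts active, with an account of $0$. Let $I_s$ be the set of active trajectories through $s$. Suppressing $s$ in the notation, define
$$
U=\frac{\sum_{i\in I_s}b_i}{\max\{|I_s|,n\}},\qquad
Y^\ell=\operatorname{clip}_{[-4\alpha,4\alpha]}\frac{\sum_{i\in I_s}(y_i^\ell-\tau)}{\max\{|I_s|,n\}},\qquad
w_i^\ell=\big(|y_i^\ell-\tau|+4\alpha\big)^2 .
$$

> **Algorithm 1: Sweep.** Let $W=L^6(1+\alpha/p)$. For $s=N,\dots,1$, using fresh Laplace variables $\xi_1,\xi_2,\xi_3$ of scale $\sigma$:
>
> 1. *Test.* Let $\tilde U=U+\xi_1$ and $\tilde Y=Y^0+\alpha\xi_2$.
>    - If $\tilde U\ge3/4$ and $\tilde Y\ge-\alpha/2$, set $B(s)=1$ and go to the next state.
>    - If $\tilde U\le1/4$ and $\tilde Y\le\alpha/2$, set $B(s)=0$ and go to the next state.
>    - Otherwise declare $s$ an anchor.
> 2. *Evaluate.* Draw a level $\ell\in\{0,\dots,D\}$ with $\mathbb P[\ell\ge k]=2^{-k}$ for $k\le D$. Let $z(s)=\operatorname{clip}_{[0,1]}(\tau+Y^{\ell+1}+\alpha\xi_3)$. If $s$ forces $\tau(s)$, let $B(s)$ be the forced bit. Otherwise draw $B(s)\sim\operatorname{Bernoulli}(\operatorname{clip}_{[1/8,7/8]}U)$.
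> 3. *Charge.* Add $w_i^0+w_i^{\ell+1}$ to the account of each $i\in I_s$. Deactivate the trajectories whose account exceeds $W$.

The *transcript* consists of the bits $B(s)$ and the anchors, with their levels and estimates. The accounts are not released.

### 3.2 Algorithm DP-Vote

> **Algorithm 2: DP-Vote.** Form $L$ disjoint batches of $m_0$ trajectories. Set $\tau\equiv0$ and $\alpha=1/4$. While $\alpha$ is admissible:
>
> 1. Run Sweep on an unused batch.
> 2. Move each $\tau(s)$ up by $3\alpha/2$ if $B(s)=1$, and down by $3\alpha/2$ otherwise.
> 3. Replace $\alpha$ by $3\alpha/4$, and round each $\tau(s)$ to the nearest multiple of the new $\alpha$.
>
> Return $\hat V=\tau$.

By (2) there are fewer than $L$ rounds, so the running time is polynomial. A round moves $\tau(s)$ by at most $15\alpha/8$, and the tolerances sum to at most $1$. Hence $|\tau(s)|\le2$ on every input.

## 4 Privacy Analysis

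A trajectory takes part in up to $N$ tests but pays only at anchors. To justify this we use a weighted form of the target-charging principle of Cohen and Lyu (2023). The proofs for this section are in Appendix A.

**Lemma 1.** *Let $P,Q$ be two laws for a finite sequence of outputs, and let $0<\rho\le1$. Suppose that, given any history, the two conditional laws of output $k$ have density ratio in $[e^{-\varepsilon_k},e^{\varepsilon_k}]$, where $\varepsilon_k^2\le\rho$. Each step may have one default output. Both $\varepsilon_k$ and the default may depend on the history. Let $\chi_k$ indicate that output $k$ is not a default. If $P[\sum_k\varepsilon_k^2\chi_k>\rho]\le\delta'$, then every event $E$ satisfies*
$$P[E]\le e^{O(L\sqrt\rho)}Q[E]+\delta'+2e^{-L}.$$

In a sweep, the default is to copy the majority bit.

**Lemma 2.** *Run Sweep with the same parameters on any batch, and on that batch with one trajectory removed. The two laws of the transcript satisfy the DP inequality in both directions, with parameter $\varepsilon/2$ and additive term $3e^{-L}$.*

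A replacement is a removal followed by an insertion. Each trajectory enters at most one sweep, and later sweeps only post-process its result. We obtain the privacy guarantee.

**Theorem 3.** *DP-Vote satisfies $(\varepsilon,\delta)$-differential privacy.*

## 5 Utility Analysis

Fix a process in $\mathcal M(N,p)$. Consider one sweep on independent trajectories, and assume that
$$|\tau(s)-V(s)|\le4\alpha\quad\text{whenever }p_s>0.\tag{3}$$
We first study the *ideal sweep*, in which $W=\infty$, and then show that the actual budget is never reached. The proofs of the lemmas are in Appendix B.

### 5.1 Accuracy of the Comparisons

The sweep is *accurate* at a state with $p_s=0$ if that state is not an anchor. It is accurate at a state with $p_s>0$ if
$$|I_s|\ge \frac{m_0p_s}2,\qquad|\tilde U-U|\le\frac1{10},\qquad|\tau+\tilde Y-V(s)|\le\frac\alpha{10},$$
and, when $s$ is an anchor, also $|z(s)-V(s)|\le\alpha/10$. Each estimate bootstraps only from higher levels, so errors accumulate over $O(\log N)$ steps.

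**Lemma 4.** *Outside a negligible event, the ideal sweep is accurate at every state.*

Accuracy at a state with $p_s>0$ has two consequences. First, checking each way of setting $B(s)$ gives
$$B(s)=1\ \Rightarrow\ V(s)\ge\tau(s)-\alpha,\qquad B(s)=0\ \Rightarrow\ V(s)\le\tau(s)+\alpha.\tag{4}$$

Second, suppose $s$ is an anchor with $U>7/8$. Then $\tilde U>3/4$, so the test must have had $\tilde Y<-\alpha/2$. Hence $z(s)<\tau(s)-3\alpha/10$, and $s$ forces $\tau(s)$ to $0$. The case $U<1/8$ is symmetric. Thus

$$\text{every vote has }\tfrac18\le U\le\tfrac78,\text{ and at any other anchor at least }\tfrac18\text{ of the bits }b_i\text{ differ from }B(s).\tag{5}$$

### 5.2 The Number of Anchors

The main step is to bound the number of anchors on a trajectory, with only logarithmic dependence on its length. We reduce this to a fact about two independent trajectories. An *excursion* of the pair is an interval $[s,u)$ such that both trajectories visit $s$, and $u$ is the first later state on either of them with $|V(u)-V(s)|\ge\alpha/8$.

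**Lemma 5.** *Outside a negligible event, two independent trajectories have at most $O(L/\alpha)$ disjoint excursions.*

The value along a single trajectory can make about $1/\alpha^2$ moves of size $\alpha$. Requiring a meeting before each move saves a factor $1/\alpha$.

Let $T_0=c_1L^3/(p\alpha)$ for a large absolute constant $c_1$. Call a set $A$ of states *thin* if $\sum_{s\in A,\,s>u}P_u(s)\le T_0$ for every $u\ge0$ with $p_u>0$.

**Lemma 6.** *Outside a negligible event, the anchors of the ideal sweep form a thin set.*

The idea is that anchors settle disagreements. Once two trajectories have been given the same bit, they can keep producing new disagreements only by making excursions. A second trajectory is present at about a fraction $p$ or more of the anchors on the first, which leads to the bound $\tilde O(1/(p\alpha))$.

Each charge is, up to a constant, a squared martingale increment plus $\alpha^2$. The total charge is therefore $\tilde O(1+\alpha^2T_0)=\tilde O(1+\alpha/p)$.

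**Lemma 7.** *Outside a negligible event, no trajectory is deactivated, and the actual and ideal sweeps coincide.*

**Theorem 8.** *For every process in $\mathcal M(N,p)$, with probability at least $1-\delta$ the output of DP-Vote satisfies*
$$\|\hat V-V\|=O\!\left(\frac{L^{5/2}}{\sqrt{mp}}+\frac{L^9}{\varepsilon mp}+\frac{L^{18}}{\varepsilon^2m^2p^3}\right).$$

*Proof.* Condition (3) holds initially. Suppose it holds before a round. The batch is independent of $\tau$, so Lemmas 4 and 7 give (4) outside a negligible event. After the move, $\tau(s)$ is within $5\alpha/2$ of $V(s)$. After rounding it is within $23\alpha/8\le4\cdot(3\alpha/4)$. So (3) is preserved, and the final error is at most four times the first inadmissible $\alpha$.

Every $\alpha\le 1/4$ with $\alpha\ge\max\{L^2/\sqrt n,\ 2L^8/(\varepsilon n),\ 4L^{16}/(\varepsilon^2n^2p)\}$ is admissible. If $mp\ge8L$, then $n\ge mp/(8L)$ and the bound follows. Otherwise the bound is trivial. ∎

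## 6 Lower Bounds

We use a form of the fingerprinting method (Bun, Ullman and Vadhan, 2014), written in terms of scores as in Cai, Wang and Zhang (2023). The proofs for this section are in Appendix C.

Let $\mathcal E$ be a finite set and $\Lambda\ge1$. Draw $\theta$ uniformly from $[-\Lambda,\Lambda]^{\mathcal E}$, and draw side information $\nu$ independently. Given $(\theta,\nu)$, the trajectories are independent. Each is generated by a procedure that uses $\theta$ only by tossing coins $e\in\mathcal E$ of bias $q_e=1/(1+\exp(-\theta_e))$. Assume that each coin is tossed at most $\kappa$ times in expectation, and that the total number of tosses has a geometric tail, uniformly in $(\theta,\nu)$.

**Lemma 9.** *Let $G_e\in[0,1]$ be functions of $\nu$ and of the output of an $(\varepsilon,\delta)$-DP algorithm, where $\delta m\kappa|\mathcal E|\le1$. Put $\varphi=\sum_e\mathbb E[G_e]$ and $\varphi_\pm=\sum_e\mathbb E[G_e\mid\theta_e=\pm\Lambda]$. Then*
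$$\big|\sqrt{\varphi_\pm}-\sqrt\varphi\,\big|\le\eta:=4\Lambda(\varepsilon m\sqrt\kappa+1).$$

### 6.1 Optimality of the Rate

The hard process consists of $S$ parallel *wires*, with values that increase from wire $1$ to wire $S$. An estimator does not have to resolve the difference between adjacent wires. We show that over a long stretch its output must nevertheless distinguish some adjacent pair, and that this reveals how the pair is connected.

The process has $K$ *blocks*. A block is an entry layer followed by a body of $Q$ layers, each with one state per wire. Trajectories stay on their wire except at the junctions defined below. Set
$$k_*=\lceil\log_2(256S^2)\rceil,\qquad\Lambda=\ln(4mKS),$$
and let $Q$ be the least power of two that is at least $2K^2S^32^{k_*}$.

There is one *junction* $e$ for each block and each pair of wires $j,j+1$. Choose a length uniformly from $2,4,\dots,2^{k_*}$, and then a uniform dyadic interval $\Omega_e$ of that length in the body of the block. On entering the first half of $\Omega_e$, and again on leaving that half, a trajectory on either of the two wires switches to the other with probability $q_e$. If any two of the intervals intersect, which we call a *collision*, all junctions are dropped.

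Finally, the names of the states in each layer are permuted uniformly and independently. The intervals and the names make up $\nu$.

**Lemma 10.** *Join the blocks by transitions that, in terms of wires, do not depend on $(\theta,\nu)$. Suppose that $\kappa\le1$ and $\delta mKS\le1$. Let $F(j,u)\in[0,1]$ be the estimate of an $(\varepsilon,\delta)$-DP algorithm at wire $j$ of layer $u$, transformed by a function that depends only on $u$. Suppose that, with probability at least $2/3$, we have $F(S,u)-F(1,u)\ge1/4$ at all layers outside the intervals $\Omega_e$. Then $K=O(\eta^2\log^3S)$.*

Junctions mix the wires diffusively, so a gap between the extreme wires survives for order $S^2$ blocks. With $\kappa=O(1/S)$, this forces $m=\tilde\Omega(S^{3/2}/\varepsilon)$. Concatenating copies with smaller rewards gives the third term of (1).

**Theorem 11.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $\varepsilon,p\in(0,1]$, $N\ge m^C$ and $\delta\le m^{-C}$. For every $(\varepsilon,\delta)$-DP algorithm there is a process in $\mathcal M(N,p)$ on which, with probability at least $1/3$,*
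$$\|\hat V-V\|\ge c\,\min\{1,\mathcal R\}/\ln^5m .$$

Some condition on $N$ is needed, because the third term is absent when there is only one state.

### 6.2 Necessity of the Assumptions

For constant $p$, $\varepsilon$ and accuracy, Theorem 8 needs $\operatorname{polylog}(N/\delta)$ trajectories. Each of its assumptions is essential for this.

**Theorem 12.** *There are absolute constants $p,c>0$ with the following property. Let $N$ be large, $\varepsilon=1$ and $\delta\le N^{-2}$. Achieving error $1/8$ with probability $2/3$ requires $m\ge N^c$ after any one of the following changes to the problem.*

*(a) Trajectories need not be Markov, and $V(s)$ is the mean return after a visit to $s$.*

*(b) States with $0<p_s<p$ are allowed, and accuracy is required only on the unknown set where $p_s\ge p$.*

*(c) The process may have cycles.*

*(d) The algorithm must be $1$-zCDP.*

*In cases (a) and (d) one needs $m=\Omega(\sqrt N)$, and in case (b) one needs $m=\Omega(\sqrt N/\log N)$.*

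## 7 Conclusion

Theorems 8 and 11 determine the cost of protecting whole trajectories in long acyclic processes, up to powers of $\log(mN/\delta)$. Earlier private methods perturb an estimator, its gradients or its sufficient statistics (Balle et al., 2016; Xie, Thomas and Miklau, 2019; Qiao and Wang, 2023). By Theorem 12, neither private Monte Carlo nor any method that satisfies zCDP can be horizon-free. Cheikhi and Russo (2023) quantify the variance that bootstrapping saves without privacy. Under privacy, using the Markov property improves even the worst-case sample size exponentially.

Horizon-free regret bounds (Zhang, Ji and Du, 2022) and user-level private learning of Markov chains (Gupta, Guzmán and Ullah, 2026) concern time-homogeneous models, whose size does not grow with the horizon. Here both the model and the output grow with it. Gaucher et al. (2026) find a privacy cost of order $m^{-2}$ in Gaussian mean estimation with unknown covariance. As in Section 6.1, an accurate estimator there is forced to reveal a parameter it was not asked to estimate.

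Several of our tools come from earlier work:

- The test and the accounts build on the between-thresholds test of Bun, Steinke and Ullman (2017), on individual charging (Kaplan, Mansour and Stemmer, 2021; Feldman and Zrnic, 2021), and on target charging (Cohen and Lyu, 2023).
- The levels form a skip list (Pugh, 1990), which plays the role of the binary tree in private counting (Dwork et al., 2010; Chan, Shi and Song, 2011).
- The vote is a step of the voter model (Holley and Liggett, 1975).
- The pairwise potential behind Lemma 5 is related to the weight lemma of Braverman et al. (2014).

We have not optimized the logarithmic factors, which are too large for practical use. It remains open to find the exact rate at intermediate horizons and for processes with cycles, and to obtain a comparable result with function approximation.

## References

- B. Balle, M. Gomrokchi and D. Precup. Differentially private policy evaluation. ICML, 2016.
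- M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, T. Steinke and J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA, 2017.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.
- E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.
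- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- R. Gaucher, E. Linder, A. Smith, J. Ullman and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- D. Gupta, C. Guzmán and E. Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.
- R. Holley and T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.*, 1975.
- H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
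- W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM*, 1990.
- D. Qiao and Y.-X. Wang. Offline reinforcement learning with differential privacy. NeurIPS, 2023.
- T. Xie, P. Thomas and G. Miklau. Privacy preserving off-policy evaluation. Preprint, 2019.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.

## Appendix A: Privacy Analysis of DP-Vote

**Proof of Lemma 1.** Work under $P$. Let $\lambda=\rho^{-1/2}\ge1$ and $a_k=\lambda^2\varepsilon_k^2\le1$. Condition on the history before step $k$. Let $R_k$ be the density ratio $dQ/dP$ of that step, and let $\pi_k=\mathbb E\chi_k$.

We have $\mathbb ER_k=1$. The range of $R_k$ has length at most $3\varepsilon_k$, and $R_k$ is constant on $\{\chi_k=0\}$. Hence $\operatorname{Var}R_k\le9\varepsilon_k^2\pi_k$. Taylor's theorem gives
$$\mathbb ER_k^{-\lambda}\le1+\tfrac12\lambda(\lambda+1)e^{(\lambda+2)\varepsilon_k}\operatorname{Var}R_k\le e^{200a_k\pi_k}.$$
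Also $\mathbb Ee^{-a_k\chi_k}\le e^{-a_k\pi_k/2}$.

Apply Markov's inequality to the two resulting supermartingales. Except with probability $2e^{-L}$,
$$\lambda\ln\frac{dP}{dQ}\le200\sum_ka_k\pi_k+L,\qquad\sum_ka_k\pi_k\le2\sum_ka_k\chi_k+2L.$$
Moreover $\sum_ka_k\chi_k\le1$ except with probability $\delta'$. Outside these events $\ln(dP/dQ)\le O(L\sqrt\rho)$, which implies the claim. ∎

**Proof of Lemma 2.** Let $x_i$ be the removed trajectory. The targets, bits and account of a trajectory are functions of that trajectory and of the transcript. Given the same transcript, all other trajectories therefore contribute identically to both runs. In the run without $x_i$, define its account by the same rule.

The runs can differ at $s$ only if $x_i$ is active and visits $s$. In that case $U$ changes by at most $1/n$, and $Y^\ell$ changes by at most $\sqrt{w_i^\ell}/n$. This is immediate if $I_s$ has fewer than $n$ other members. Otherwise the unclipped average moves from some $\mu$ to $(1-c)\mu+c(y_i^\ell-\tau)$, with $c\le1/n$. The change after clipping is no larger than it would be with $\mu$ first clipped to $[-4\alpha,4\alpha]$, and this gives the bound.

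Treat the test and the evaluation as separate steps, with the data-independent level drawn between them. The vote probabilities change by a factor of at most $1+8/n$, and $\sqrt{w_i^\ell}\ge4\alpha$. So we may take $\varepsilon_k=3\sqrt w/(n\alpha\sigma)$, where $w=w_i^0$ for a test and $w=w_i^{\ell+1}$ for an evaluation.

Let $P$ be either of the two runs. The default of a test is to output $\mathbb I\{U\ge1/2\}$ without declaring an anchor, where $U$ is computed from the batch of $P$. Evaluations have no default. Outputting the opposite bit without an anchor requires $|\xi_1|\ge1/4$. The probability that this ever happens is at most $Ne^{-L^3/4}\le e^{-L}$. Every other non-default step with $\varepsilon_k>0$ is charged to $x_i$.

Since $y_i^\ell\in[0,2]$, we have $w\le25$, so the final account is at most $W+50\le2W$. Lemma 1 therefore applies with $\rho=18W/(n\alpha\sigma)^2$. By (2), $\rho\le18\varepsilon^2/L^4$. The resulting parameter is $O(\varepsilon/L)\le\varepsilon/2$. ∎

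## Appendix B: Utility Analysis of DP-Vote

We begin with a standard tail bound.

**Lemma 13.** *Let $a_1,\dots,a_r\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $T\ge1$. Let $G$ be the event that $\mathbb E[\sum_{j>k}a_j\mid\mathcal F_k]\le T$ for all $k\ge0$. Then $\mathbb P[G\text{ and }\sum_ja_j>3LT]\le2^{-L}$.*

*Proof.* Make a cut each time the sum since the last cut reaches $2T$. Each piece has sum at most $3T$, so a total above $3LT$ needs $L$ cuts. If the conditional bound holds at a cut, or at time $0$, then by Markov's inequality a further cut occurs with conditional probability at most $1/2$. ∎

We will reveal the batch backwards. First reveal the last transition of every trajectory. After the ideal sweep has processed $s$, reveal the transition into $s$, with its reward, for each trajectory in $I_s$. The sweep uses only information that has already been revealed.

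Give the trajectories distinct *tags* $1,\dots,m_0$, independently of the data. Just before revealing the transitions into $s$, we may permute the tags within $I_s$. Let $\omega_j$ be the path, with its rewards, that tag $j$ traces.

**Lemma 14.** *Suppose the permutations and the decisions of the sweep depend only on the past of this revealing process and on independent randomness. Then $\omega_1,\dots,\omega_{m_0}$ are independent trajectories of the Markov reward process.*

*Proof.* Given a visit to $s$, the parts of a trajectory before and after $s$ are independent. So, conditionally on the past, the transitions revealed at $s$ are independent draws from the law of the transition into $s$ given a visit to $s$. Each tag at $s$ receives one such draw, whatever the permutation. These are exactly the backward dynamics of independent trajectories. ∎

**Proof of Lemma 4.** Outside a negligible event, all Laplace variables are at most $\sigma L=L^{-2}$ in absolute value, and $|I_s|\ge m_0p_s/2$ for all $s$. A state with $p_s=0$ has $U=Y^0=0$, so it is then not an anchor.

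Fix $\ell$. Define $d^\ell(s)$ recursively as the average over $I_s$ of $y_i^\ell(s)$, with each $z(a)$ replaced by $d^\ell(a)$, and with $d^\ell(N+1)=0$. The anchors depend on the data, so we use tags to control $d^\ell$.

Permute the tags uniformly at each anchor of level at least $\ell$. Let $Z_s$ be the sum, over the tags that visit $s$, of their return after $s$ minus $V(s)$. By backward induction, the expectation of $Z_s$ given the batch and the sweep is $|I_s|(d^\ell(s)-V(s))$.

Lemma 14 and Hoeffding's lemma give $\mathbb E\exp(\lambda Z_s-\lambda^2|I_s|/8)\le1$ for every real $\lambda$. By Jensen's inequality, this remains true when $Z_s$ is replaced by its conditional expectation. Take $\lambda=\pm4\beta$, where $\beta=\sqrt{L/n}\le\alpha L^{-3/2}$. Outside a negligible event, we get $|d^\ell(s)-V(s)|\le\beta$ for all $\ell$ and all $s$ with $p_s>0$.

Let $e_\ell$ be the largest value of $|z(a)-V(a)|$ over anchors of level at least $\ell$, so $e_{D+1}=0$. The average of $y_i^\ell(s)$ is within $e_\ell+\beta$ of $d^\ell(s)$, and hence within $e_\ell+2\beta$ of $V(s)$. By (3), clipping does not increase this error. Thus $e_{\ell-1}\le e_\ell+2\beta+\alpha L^{-2}$. The errors of $z(s)$ and $\tau+\tilde Y$ are consequently at most $(D+2)(2\beta+\alpha L^{-2})\le\alpha/10$. ∎

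For the next proof and for Appendix C, put $h_\lambda(x)=\sqrt{x^2+\lambda^2}-\lambda$.

We also regard $s=0,\dots,N+1$ as time. At time $s$ a trajectory is at its first state that is at least $s$. Let $v(s)$ be the value of that state, and let $R(s)$ be the reward collected on the way to it. Then $M(s)=R(s)+v(s)$ is a martingale with values in $[0,1]$.

**Proof of Lemma 5.** Let $\lambda=\alpha/16$ and $h=h_\lambda$. Use subscripts $1,2$ for the two trajectories.

Start a *phase* at the first time when $v_1=v_2$. Complete it when either $v_j$ has moved by at least $\lambda$ from its starting value. Start the next phase as soon as $v_1=v_2$ again, possibly at once. The start $s$ of an excursion $[s,u)$ lies in some phase, and that phase is completed during $(s,u]$. It therefore suffices to count completed phases.

The function $h$ is even, convex and $1$-Lipschitz. Its remainder $r(x,y)=h(x+y)-h(x)-h'(x)y$ satisfies
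$$r(x,y)=O(h(y))\ \text{ for all }x,\qquad r(x,y)\ge h(y)/27\ \text{ for }|x|\le2\lambda.\tag{6}$$
The first bound follows from $r\le\min\{y^2/(2\lambda),2|y|\}$. The second follows by integrating $h''(x+w)\ge h''(w)/27$ twice.

Let $\Delta_j=M_j(s+1)-M_j(s)$. Given the past, $\Delta_1$ and $\Delta_2$ are independent and centred. Consider the potential $h(v_1-v_2)+R_1+R_2$, which lies in $[0,3]$. Since $h$ is $1$-Lipschitz and rewards are nonnegative, its expected increment is at least $\mathbb E\,r(v_1-v_2,\Delta_1-\Delta_2)\ge0$.

During a phase $|v_1-v_2|\le2\lambda$. By (6) and Jensen's inequality, the expected increment is then at least
$$\mathbb E\,h(\Delta_1-\Delta_2)/27\ \ge\ \mathbb E[h(\Delta_1)+h(\Delta_2)]/54 .$$
So, from any time on, the sum of $h(\Delta_1)+h(\Delta_2)$ over the steps in phases has conditional expectation $O(1)$.

Suppose a phase starts at $s$, and let $s'$ be its completion time, or $N+1$ if it is never completed. By the first bound in (6), $\mathbb E\,h(M_j(s')-M_j(s))$ is at most a constant times the expected sum of $h(\Delta_j)$ over the phase. If the phase is completed, then for some $j$,
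$$h(M_j(s')-M_j(s))+R_j(s')-R_j(s)\ge h(\lambda)\ge\lambda/3.$$
Summing over phases, the conditional expected number of future completions is always $1+O(1/\lambda)$. Lemma 13 finishes the proof. ∎

**Proof of Lemma 6.** Call an anchor $s$ *regular* if the ideal sweep is accurate at all states from $N$ down to $s$. By Lemma 4, it suffices to show that the regular anchors form a thin set.

Let $\mathcal H_s$ contain the revealed data and the randomness of the sweep, up to just before a possible vote at $s$. It does not contain the tags. Whether $s$ is a regular anchor is determined by $\mathcal H_s$. Let $\mathcal H_{N+1}$ be trivial.

*Step 1: a coupling.* Assign the initial tags uniformly. At a vote with $U\in[1/8,7/8]$, generate $B(s)$ as follows.

- If $I_s$ contains tag $1$ or tag $2$, choose uniformly among those of the two that are present, and copy the bit $b_i(s)$ of its holder.
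- Otherwise copy the bit of a uniform member of $I_s$.

Any other vote is drawn without reference to the tags. After every vote, and at no other time, permute the tags within $I_s$ uniformly.

We claim that the current assignment of tags is always uniform given $\mathcal H_s$, and that the sweep has the correct law. Assume this before a vote. Condition also on the assignment outside $I_s$, which determines the set of tags inside. The copied member is uniform in $I_s$. So $B(s)$ is Bernoulli$(U)$, independently of the extra conditioning. After the new permutation, the assignment is therefore uniform and independent of $B(s)$. This proves the claim. By Lemma 14, $\omega_1$ and $\omega_2$ are independent trajectories.

An anchor that votes forces every threshold other than its own. After a vote, all members of $I_s$ thus carry the same bit for every threshold, and permuting the tags changes nobody's bits. Consequently, the bit of tag $j$ for threshold $t$ changes only at anchors on $\omega_j$ that force $t$ or vote on it.

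*Step 2: counting clashes.* A *clash* is a regular anchor $s$ on both $\omega_1$ and $\omega_2$ at which at least one of the two incoming bits for $\tau(s)$ differs from $B(s)$. We show that, outside a negligible event, the number $\mathcal C$ of clashes is at most some $K_0=O(L^2/\alpha)$.

A regular vote on both paths is a clash exactly when the two bits differ, and its result is then a fresh fair coin. So we may assume that no threshold has $L$ successive such votes with the same result.

Fix a threshold $t$ and a group of $L+2$ successive clashes $s_0>\dots>s_{L+1}$ with $\tau(s_k)=t$. After $s_k$, both tags carry $B(s_k)$. Some anchor in $[s_{k+1},s_k)$ on one of the two paths must force $t$ to $1-B(s_k)$. Otherwise every vote on $t$ along these paths would copy $B(s_k)$, and $s_{k+1}$ would not be a clash.

It follows that, on the two paths within $[s_{L+1},s_0)$, the threshold $t$ is forced to both values. Indeed, if only $1-b$ were forced, then $B(s_0)=\dots=B(s_L)=b$, and $s_1,\dots,s_L$ would all be votes with result $b$.

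By accuracy, this stretch contains a state of value at least $t+3\alpha/20$ and a state of value at most $t-3\alpha/20$. One of these values differs from $V(s_{L+1})$ by at least $\alpha/8$. So there is an excursion that starts at $s_{L+1}$ and is contained in $[s_{L+1},s_0)$.

Split the clashes of each threshold into such groups, leaving fewer than $L+2$ over. The excursions obtained for one threshold are disjoint. If two excursions intersect, their starting values differ by less than $\alpha/8$, so by (3) their thresholds differ by less than $9\alpha$. Sorting by $t/\alpha$ modulo $9$ thus gives nine families of disjoint excursions. By (3), at most $1/\alpha+9$ thresholds occur. Lemma 5 now gives $\mathcal C\le(L+2)\cdot O(L/\alpha)$.

*Step 3: from clashes to anchors.* Let $C_s$ indicate a clash at $s$. At a regular anchor, (5) and the uniformity of the tags give
$$\mathbb E[C_s\mid\mathcal H_s]\ge\frac{|I_s|^2}{16m_0^2}\ge\frac{p_s^2}{64}.$$

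Fix $u$ with $p_u>0$, and let $J$ indicate that $\omega_1$ visits $u$. If tag $1$ is at $s>u$, then given the entire past of the revealing process it visits $u$ with probability $p_uP_u(s)/p_s$. Hence $\mathbb E[JC_s\mid\mathcal H_s]\ge p\,p_uP_u(s)/64$ at every regular anchor $s>u$. For every $s'>u$ we obtain
$$\mathbb E\Big[\sum_{\substack{u<s<s'\\ s\text{ regular}}}P_u(s)\ \Big|\ \mathcal H_{s'}\Big]\le\frac{64}{p\,p_u}\,\mathbb E[J\mathcal C\mid\mathcal H_{s'}].\tag{7}$$

Uniformity also gives $\mathbb E[J\mid\mathcal H_{s'}]=\mathbb E[|I_u|/m_0\mid\mathcal H_{s'}]$. Let $E$ be the negligible event that $\mathcal C>K_0$ or $|I_u|>2m_0p_u$. By Doob's maximal inequality, outside a negligible event we have $\mathbb P[E\mid\mathcal H_{s'}]\le p/N$ for all $s'$. Since $\mathcal C\le N$, this implies
$$\mathbb E[J\mathcal C\mid\mathcal H_{s'}]\le K_0(2p_u+p)+p\le4K_0p_u .$$
So (7) is at most $256K_0/p$ for all $s'$. Lemma 13 and a union bound over $u$ complete the proof. ∎

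**Proof of Lemma 7.** Run the actual and ideal sweeps with the same randomness. They agree until the first deactivation. By Lemmas 4 and 6, we may assume that the ideal sweep is accurate and that its anchors form a thin set. Three further facts hold for every $i$, outside a negligible event.

(i) Let $A^*$ be the longest thin initial segment of the actual sweep's sequence of anchors. Then $x_i$ visits at most $3LT_0$ states of $A^*$.

To see this, note that $A^*$ is a function of the transcript. In the sweep run without $x_i$, it is a thin set independent of $x_i$. Lemma 13, applied along $x_i$, bounds the failure probability in that run by $2^{-L}$. Apply Lemma 2 to each fixed batch and average. The failure probability in the run with $x_i$ is then at most $e^{1/2}2^{-L}+3e^{-L}$.

(ii) Every family of disjoint intervals $[s,a)$ satisfies $\sum(M_i(a)-M_i(s))^2=O(L^3)$.

For each dyadic length, the squared increments of $M_i$ over the dyadic intervals of that length satisfy Lemma 13 with $T=1$. They therefore sum to $O(L)$. There are $O(L)$ lengths, and each interval is a union of $O(L)$ dyadic ones. The Cauchy–Schwarz inequality gives the claim.

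(iii) In the ideal sweep, for each $\ell$, at most $L$ anchors of level $\ell$ on $x_i$ share the same endpoint $a$ in the definition of $y_i^{\ell+1}$.

Levels are drawn independently, after each anchor has been declared. For $\ell<D$, a level that is at least $\ell$ exceeds $\ell$ with probability $1/2$, so a run of length $L$ is negligible. For $\ell=D$, the total number of such anchors is dominated by a Binomial$(N,1/N)$ variable.

Now suppose $x_i$ is among the first trajectories to be deactivated. The anchors so far are also anchors of the ideal sweep, so they belong to $A^*$. A target at $s$ with endpoint $a$ satisfies
$$y-\tau(s)=\big(M_i(a)-M_i(s)\big)+\big(z(a)-V(a)\big)+\big(V(s)-\tau(s)\big).$$
Its charge is thus at most $2(M_i(a)-M_i(s))^2+O(\alpha^2)$.

The intervals $[s,a)$ for the charges $w_i^0$ are disjoint. By (iii), the intervals for the charges $w_i^{\ell+1}$ split into $L$ disjoint families for each $\ell$. By (i) and (ii), the account of $x_i$ is at most
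$$O(L^5+\alpha^2LT_0)=O\big(L^5(1+\alpha/p)\big)<W.$$
This contradicts the deactivation. ∎

## Appendix C: Proofs of the Lower Bounds

**Proof of Lemma 9.** Let $\psi_{ie}$ be the sum of (outcome $-\,q_e$) over the tosses of coin $e$ made for trajectory $i$. This is the derivative in $\theta_e$ of the log-likelihood of those tosses. The summands are martingale differences. So, given $(\theta,\nu)$, the variables $\psi_{ie}$ are centred and uncorrelated, with variance at most $\kappa/4$.

For $\theta_e$ uniform on $[-\Lambda,\Lambda]$, integration by parts gives $g(\pm\Lambda)-\mathbb Eg(\theta_e)=\mathbb E[(\theta_e\pm\Lambda)g'(\theta_e)]$. Therefore
$$\varphi_\pm-\varphi=\sum_{i=1}^m\mathbb ET_i,\qquad T_i=\sum_e(\theta_e\pm\Lambda)G_e\psi_{ie}.$$

Define $T_i'$ in the same way, but give the algorithm an independent copy in place of trajectory $i$. Then $\mathbb ET_i'=0$ and $\mathbb E(T_i')^2\le\Lambda^2\kappa\varphi$. Both $|T_i|$ and $|T_i'|$ are at most $2\Lambda$ times the number of tosses made for trajectory $i$.

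Condition on everything except the algorithm's randomness, and apply privacy to the positive and negative parts of $T_i$. Averaging gives
$$|\mathbb ET_i|\le(e^\varepsilon-1)\,\mathbb E|T_i'|+4\delta\Lambda\kappa|\mathcal E|.$$
Hence $|\varphi_\pm-\varphi|\le2\varepsilon m\Lambda\sqrt{\kappa\varphi}+4\Lambda$. If $\sqrt{\varphi_\pm}+\sqrt\varphi\ge1$, divide by this quantity. Otherwise the claim is trivial. ∎

**Proof of Lemma 10.** Let $\lambda_k=32S\cdot2^{-k}$. For a junction $e$ on wires $j,j+1$ and an interval $\Omega$ in its block, let $d_e(\Omega)\in[-1,1]$ be the average of $F(j+1,u)-F(j,u)$ over $u\in\Omega$.

Let $\mathbb P_e$ be the model in which junction $e$ is ignored, both in the dynamics and in the collision rule. Under $\mathbb P_e$, the interval $\Omega_e$ is independent of $F$. Define
$$b_k=\sum_e\mathbb E_e\,h_{\lambda_k}(d_e(\Omega)),$$
where $\Omega$ is an independent uniform dyadic interval of length $2^k$ in the block of $e$. Since $h_\lambda(x)\le x^2/(2\lambda)$, we have $b_0\le K/64$. We show that privacy makes $b_k$ grow slowly, while accuracy makes $b_{k_*}$ large.

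A collision has probability at most $KS^22^{k_*}/Q\le1/(2KS)$. If $\theta_e=\pm\Lambda$, the probability that any toss of coin $e$ gives its less likely outcome is at most $m\kappa e^{-\Lambda}\le1/(2KS)$. Up to total variation distance $1/(KS)$, we therefore have the following two descriptions.

- Given $\theta_e=-\Lambda$, the pair $(F,\Omega_e)$ has its law under $\mathbb P_e$.
- Given $\theta_e=\Lambda$, it has that law with rows $j$ and $j+1$ of $F$ exchanged on the first half of $\Omega_e$. Indeed, two certain switches merely rename these states, and the names are uniform.

*Slow growth.* Let $x,y$ be the values of $d_e$ on the two halves of an interval of length $2^{k+1}$. The definition of $b_{k+1}$ uses $(x+y)/2$. Define $b'_{k+1}$ in the same way with $(y-x)/2$.

The function $w\mapsto h_\lambda(\sqrt w)$ is concave and vanishes at $0$, so it is subadditive. Also $h_{\lambda/2}(w/2)=h_\lambda(w)/2$. Hence
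$$h_{\lambda/2}\Big(\frac{x+y}2\Big)+h_{\lambda/2}\Big(\frac{y-x}2\Big)\le h_\lambda\big(\sqrt{x^2+y^2}\big)\le h_\lambda(x)+h_\lambda(y).$$
Thus $b_{k+1}+b_{k+1}'\le2b_k$, and so $\min\{b_{k+1},b'_{k+1}\}\le b_k$.

Apply Lemma 9 with $G_e=\mathbb I\{|\Omega_e|=2^{k+1}\}\,h_{\lambda_{k+1}}(d_e(\Omega_e))$. There are fewer than $KS$ junctions. So $\varphi_-$ is within $1$ of $b_{k+1}/k_*$, and $\varphi_+$ is within $1$ of $b'_{k+1}/k_*$. It follows that $\sqrt{b_{k+1}}\le\sqrt{b_k}+2\sqrt{k_*}(\eta+1)$. Summing over $k$,
$$\sqrt{b_{k_*}}\le\sqrt K/8+2k_*^{3/2}(\eta+1).\tag{8}$$

*A large final value.* Now let $G_e$ be the average of $h_{\lambda_{k_*}}(d_e(\Omega))$ over all dyadic intervals $\Omega$ of length $2^{k_*}$ in the block of $e$. At most one sixth of these intervals meet a junction interval. For each of the others, on the event in the hypothesis, the differences over the junctions of the block telescope:
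$$\sum_{e}h_{\lambda_{k_*}}(d_e(\Omega))\ge\sum_ed_e(\Omega)-S\lambda_{k_*}\ge\frac14-\frac18 .$$
So $\varphi\ge\frac23\cdot\frac56\cdot\frac K8\ge K/16$. Since $\varphi_-$ is within $1$ of $b_{k_*}$, Lemma 9 gives $\sqrt{b_{k_*}}\ge\sqrt K/4-\eta-1$. Comparing with (8) proves the lemma. ∎

The next lemma shows that the wires mix slowly. A *lazy step* moves to each adjacent wire with probability $1/4$ and otherwise stays in place.

**Lemma 15.** *Let $S$ be even. Consider $K_1$ consecutive blocks, each optionally preceded by a lazy step. Let $v_j$ be the probability of finishing on a wire above $S/2$, starting from wire $j$ of a layer outside the intervals $\Omega_e$. Then $v_S-v_1\ge1-14K_1/S^2$.*

*Proof.* Go backwards through the layers. A junction replaces $v_j$ and $v_{j+1}$ by their mixtures with weight $\mu=2q_e(1-q_e)\le1/2$. Junctions and lazy steps both keep $v$ nondecreasing.

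Let $Z=\sum_j(j-\frac{S+1}2)v_j$. Initially $Z=S^2/8$, and at all times $Z\le(v_S-v_1)S^2/8$. A lazy step lowers $Z$ by at most $1/4$. A junction that finds the gap $g=v_{j+1}-v_j$ lowers $Z$ by $\mu g$ and adds $\mu g$ to each adjacent gap.

Let $g_i$ be the gaps before a block is processed. Each pair is mixed at most once in the block, so pair $j$ finds a gap of at most $\sum_i2^{-|i-j|}g_i$. These bounds sum to at most $3$. One block and its lazy step therefore lower $Z$ by at most $7/4$, which gives the claim. ∎

**Proof of Theorem 11.** For the first two terms, use a single state that is visited with probability $p$ and followed by a Bernoulli reward of mean $1/2$ or $1/2+\Delta$.

The two laws of the dataset have divergence $O(mp\Delta^2)$. They can also be coupled to differ in $mp\Delta$ trajectories on average, so the two laws of the output are within total variation $mp\Delta(2\varepsilon+\delta)$. Take $\Delta$ to be a small constant times $\min\{1,\max\{1/\sqrt{mp},1/(\varepsilon mp)\}\}$. The outputs are then within total variation $1/3$. On one of the two processes, the error is at least $\Delta/2$ with probability at least $1/3$.

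This proves the theorem if $p>1/8$ or $\varepsilon mp\le1$. Otherwise let $S=2\lfloor1/(2p)\rfloor$, so that $8\le S\le m$ and $1/(2p)\le S\le1/p$. For a large constant $C_1$, put
$$J=\lceil C_1\varepsilon^2m^2\ln^5m/S^3\rceil.$$

Concatenate $J$ stages of $\lfloor S^2/28\rfloor$ blocks each. Every stage starts on a fresh uniform wire, and pays $1/J$ if it finishes above $S/2$. All transitions between layers are doubly stochastic, so every state has visit probability $1/S\ge p$, and $\kappa=4/S$. The number of states is $m^{O(1)}$. For large $C$ we can pad with unreachable states up to $N$, and we have $\delta mKS\le1$.

In a stage followed by $i$ others, the value of wire $j$ is $(v_j+i/2)/J$, with $v_j$ as in Lemma 15. Set $F=\operatorname{clip}_{[0,1]}(J\hat V-i/2)$. Suppose the algorithm has error at most $1/(8J)$ with probability at least $2/3$ on every process in $\mathcal M(N,p)$. Since $v_S-v_1\ge1/2$, the hypothesis of Lemma 10 holds.

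Because $\varepsilon m\ge S$, we have $\eta=O(\Lambda\varepsilon m/\sqrt S)$. Lemma 10 gives
$$JS^3=O\big(\varepsilon^2m^2\ln^3m\,(\ln m+\ln C_1)^2\big).$$
This contradicts the choice of $J$ when $C_1$ is large. So on some process the error exceeds $1/(8J)$ with probability at least $1/3$. Finally, $1/J=\Omega(\min\{1,1/(\varepsilon^2m^2p^3\ln^5m)\})$. ∎

**Proof of Theorem 12.** We may assume $m\le N$. The conditions on $\delta$ in Lemmas 9 and 10 then hold in each construction below.

(a) Use $\lfloor N/2\rfloor$ layers, with states $(e,0)$ and $(e,1)$ in layer $e$. Draw a uniform bit $Y$, which is the final reward. In layer $e$, visit $(e,1-Y)$ with probability $q_e$, and $(e,Y)$ otherwise. Every state has visit probability $1/2$, and $V(e,1)=1-q_e$.

Take $\Lambda=2$, $\kappa=1$ and $G_e=\mathbb I\{\hat V(e,1)<1/2\}$. Accuracy gives $\varphi_+\ge2|\mathcal E|/3$ and $\varphi_-\le|\mathcal E|/3$. Lemma 9 yields $\sqrt N=O(m)$.

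(b) Let $\nu$ be uniform in $\{0,1\}^N$. A trajectory draws a uniform final reward $Y\in\{0,1\}$. It visits each state $e$ with $\nu_e=Y$ independently with probability $q_e$, and no other states. Each state determines $Y$, so this process is Markov, with $V(e)=\nu_e$ and $p_e=q_e/2$.

Take $\Lambda=\ln(20m)$, $\kappa=1$ and $G_e=\mathbb I\{|\hat V(e)-\nu_e|<1/2\}$. For $p\le1/4$, accuracy gives $\varphi_+\ge2N/3$. If $\theta_e=-\Lambda$, state $e$ appears in the data with probability at most $1/20$, and otherwise the data say nothing about $\nu_e$. So $\varphi_-\le11N/20$. Lemma 9 yields $\sqrt N=O(m\ln(20m))$.

(c) Let $S\ge32$ be even. Arrange $K=S$ blocks in a cycle, each preceded by a lazy step, and start on a uniform wire. After each lap, stop with probability $32/S$, and pay $1$ on stopping if the wire is above $S/2$.

The expected number of laps is $S/32$. So each state is visited $1/32$ times in expectation, and $\kappa=1/8$. Averaging Lemma 15 over the number of remaining laps shows that the values of the extreme wires differ by at least $1/2$ outside the intervals $\Omega_e$. Lemma 10, with $F=\operatorname{clip}_{[0,1]}\hat V$, gives $S=O(m^2\ln^5(mS))$. The construction has $O(S^9)$ states. Taking $S=\Theta(N^{1/9})$ gives $m\ge N^c$.

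It remains to check coverage, for which we use the argument of Nash (1958). Let $f\in\mathbb R^S$ have sum zero, and let $\nabla f$ be its vector of successive differences. Since $f$ changes sign or vanishes, telescoping $f|f|$ gives $\|f\|_\infty^2\le2\|\nabla f\|_2\|f\|_2$. Together with $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, this yields
$$\|f\|_2^6\le4\|f\|_1^4\|\nabla f\|_2^2 .$$

A lazy step lowers $\|f\|_2^2$ by at least $\|\nabla f\|_2^2/4$. Doubly stochastic matrices increase neither $\|f\|_1$ nor $\|f\|_2$. Starting from a point mass minus the uniform law, we therefore have $\|f\|_2^2=O(t^{-1/2})$ after $t$ lazy steps. Split a product of our transition matrices into two halves, and apply this bound to a row of the first half and a column of the second. By Cauchy–Schwarz, a product with $t$ lazy steps has entries at most $1/S+O(t^{-1/2})$.

Given one visit to a state, its expected number of visits is thus at most
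$$1+\sum_{i\ge1}(1-32/S)^i\Big(\frac1S+O\big((iS)^{-1/2}\big)\Big)=O(1).$$
The unconditional expectation is $1/32$, so every state is visited with probability $\Omega(1)$.

(d) Use the processes of part (b) with all $q_e=1$. They belong to $\mathcal M(N,1/2)$, and an accurate output determines $\nu\in\{0,1\}^N$. By the divergence bound in Section 2.1, the mutual information between $\nu$ and the output is at most $m^2$. Fano's inequality gives $m=\Omega(\sqrt N)$. ∎
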